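\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HS}{{\rm HS}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\E}{{\bf E}}

\begin{document}

\title{The Distance Between Boolean Halfspaces \\ with Small Weights and Exact Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How close can two different Boolean halfspaces with integer weights in $[-t,t]$ be? For weighted majorities on $n\ge 4t$ variables we show that the smallest possible fraction of disagreements is $1/(16^t+4^t\sqrt n)$, up to a factor $2^{o(t)}$ that does not depend on $n$. We also give a bound for arbitrary thresholds.

As a result, weighted majorities are exactly and properly learnable in time $2^{O(t)}\poly(n)$, even from uniform random examples. The previous bound was $n^{O(t)}$, and it needed membership queries and non-negative weights. More generally, let $p$ be the probability of the rarer value of the target. Given one example of each value, the complexity of learning from membership queries is $(2+\frac1t\log\frac1p)^{\Theta(t)}$, up to a factor $\poly(n)$.
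\end{abstract}

\section{Introduction}
For integers $w_1,\ldots,w_n,u$, the {\it Boolean halfspace} $f=[w_1x_1+\cdots+w_nx_n\ge u]$ is the indicator function of the bracketed inequality on $\{0,1\}^n$. We write $\HS_t$ for the class of halfspaces with weights $w_i\in\{0,\ldots,t\}$, and $\HS_{[-t,t]}$ for the class with $|w_i|\le t$. A {\it membership query} asks for the value of an unknown target $f$ at a point of the learner's choice. The learner must identify $f$ exactly, and it is {\it proper} if its output belongs to the class being learned.

Abboud et al.~\cite{AAB99} learned $\HS_t$ with $n^{O(t^5)}$ membership queries. They proved a lower bound of order $n^t$ for this class and of $2^{n-o(n)}$ for $\HS_{[-1,1]}$. Abasi, Abdi and Bshouty~\cite{AAB14} lowered the upper bound to $n^{O(t)}$ and gave a non-adaptive algorithm with $n^{O(t^3)}$ queries. See also the survey~\cite{B17}. The non-adaptive algorithm works because two different functions of $\HS_t$ must disagree somewhere within $O(t^3)$ flips of a minterm. This exhibits one point of disagreement. We ask how many such points there must be.

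Let $\dist(f,g)=\Pr[f(x)\ne g(x)]$ for a uniform $x$, and call $p(f)=\min_b\Pr[f(x)=b]$ the {\it balance} of $f$. The conjunction of all the variables is at distance $2^{-n}$ from the zero function, so the answer has to depend on the balance. The central case is that of a {\it weighted majority}, a halfspace with $u=(1+\sum_iw_i)/2$. Its balance is $1/2$. We prove that for $t\ge2$ and $n\ge 4t$ the minimum distance between two different weighted majorities in $\HS_{[-t,t]}$ is
$$\frac{2^{\pm o(t)}}{16^t+4^t\sqrt n},$$
where the $o(t)$ term does not depend on $n$ (Theorem~\ref{sharp}). The lower bound only requires that one of the two halfspaces has balance at least $1/4$. For any balance, put
$$\kappa(p)=2+\frac{\log(1/p)}{t}.$$
We prove that a non-constant $f\in\HS_{[-t,t]}$ of balance $p$ is at distance at least $p\cdot\kappa(p)^{-O(t)}/n^2$ from every other function in the class (Theorem~\ref{general}).

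These bounds show that the base $n$ in $n^{O(t)}$ is needed only for very unbalanced targets. We give a proper algorithm that receives one example of each value and learns $f\in\HS_{[-t,t]}$ from membership queries in time $\kappa(p(f))^{O(t)}\poly(n)$ (Theorem~\ref{adaptive}). For $\HS_t$ the examples are $0^n$ and $1^n$. Since $\kappa(p(f))\le 2+n/t$, the time is always $n^{O(t)}$, and it is $2^{O(t)}\poly(n)$ whenever $p(f)\ge1/\poly(n)$. The theorem also shows that the exponential lower bound for negative weights is due entirely to the search for the two examples.

Targets of balance at least $1/4$ can be learned with no queries at all, from $16^{t+o(t)}\poly(n)$ uniform random examples (Theorem~\ref{passive}). The bound $\kappa(p)^{O(t)}$ is optimal up to the constant in the exponent, and the base $16$ is optimal for all non-adaptive algorithms (Theorem~\ref{lower}). In particular, weighted majorities are exactly learnable in polynomial time if and only if $t=O(\log n)$. Our algorithms are randomized, whereas those of~\cite{AAB14} are deterministic.

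We know of no earlier bound on this distance for general $t$. For $t=1$, learning binary weights from uniform examples was studied by Venkatesh~\cite{V91} and by Golea and Marchand~\cite{GM93}. Mussmann and Liang~\cite{ML18} studied query learning of weights in $\{-1,0,1\}$ under a balance condition. Arbitrary halfspaces can be learned approximately, for example by linear programming~\cite{BEHW89} or from their Chow parameters~\cite{DDFS14}. A bound on the minimum distance is what allows an approximation to be turned into an exact answer.

Several of our tools have older sources. Lemma~\ref{main1} combines the greedy reordering of \cite[Lemma~1]{AAB14} with Moore's method of counting classes of equivalent states~\cite{M56}. Lemma~\ref{main2} is an analogue of the periodicity theorem of Fine and Wilf~\cite{FW65}. The passage from isolated solutions to a count of all solutions is modelled on Olson's bound for the number of zero-sum subsequences~\cite{O69}. The plan of the algorithms, which is to sort the variables and then eliminate candidates, is that of~\cite{AAB14}.

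Section~2 contains the definitions and the lemmas. Section~3 proves the two distance bounds. Section~4 gives the algorithms and the lower bounds.

\section{Definitions and Preliminary Results}
Intervals such as $[-t,t]$ consist of integers, and $\log$ is to base $2$. A {\it form} is a function $L(x)=w_1x_1+\cdots+w_nx_n-u$ with $w_i\in[-t,t]$ and $u$ an integer. When two halfspaces are discussed we write $f=[L\ge0]$ and $g=[L'\ge0]$, with weights $w_i$ and $w_i'$. We identify an assignment with the set of its ones, and write $w(T)=\sum_{i\in T}w_i$.

An assignment $x$ is {\it near} for $L$ if $L(x)\in[-t,t-1]$. It is {\it critical} if it is near for both $L$ and $L'$. If flipping one bit of $x$ changes $f$, then $x$ is near for~$L$.

\subsection{Main Lemmas}
We call $(f,g)$ an {\it isolated pair} on the set of variables $F$ if $f(\emptyset)=1$, $g(\emptyset)=0$, and $f(T)=g(T)$ for all non-empty $T\subseteq F$. For such a pair let
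$$U=\{i\in F: f(\{i\})=1\},\qquad D=F\setminus U.$$
A weight of $L$ or $L'$ is {\it reversed} if it is negative with index in $U$, or positive with index in $D$. The {\it dual} pair $(1-g,1-f)$ has the forms $-1-L'$ and $-1-L$. It is isolated, it has the same critical assignments, and it exchanges $U$ with $D$.

The first main lemma shows that every critical assignment is close to the point of disagreement.

\begin{lemma}\label{main1} Let $(f,g)$ be an isolated pair in $\HS_{[-t,t]}$ and let $T\subseteq F$.
\begin{enumerate}
\item If $L(T),L'(T)\le t-1$ then $|T\cap U|\le 2t-1$.
\item If $L(T),L'(T)\ge -t$ then $|T\cap D|\le 2t-1$.
\item If $|T\cap U|\ge 2t$ then $f(T)=g(T)=1$. If $|T\cap D|\ge 2t$ then $f(T)=g(T)=0$. Hence $\min(|U|,|D|)\le 2t-1$.
\item For $M\in\{L,L'\}$, the absolute values of the reversed weights of $M$ sum to at most $|M(\emptyset)|$.
\end{enumerate}
\end{lemma}
\begin{proof} Comparing $\emptyset$ with $\{i\}$ gives $w_i'>0$ for $i\in U$ and $w_i<0$ for $i\in D$. Suppose $w_i$ is reversed. Then $i\in U$, and every non-empty $Z\not\ni i$ satisfies
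$$f(Z\cup\{i\})\le f(Z)=g(Z)\le g(Z\cup\{i\})=f(Z\cup\{i\}).$$
Also $f(\{i\})=f(\emptyset)$. Thus $f$ does not depend on $x_i$. By duality, $g$ does not depend on $x_i$ if $w_i'$ is reversed. So adding all the reversed weights of $M$ to $M(\emptyset)$ does not change the truth value of $M\ge0$. This gives 4.

We turn to 1. In each form, replace every term with a reversed weight by its value at $T$. This changes neither the functions nor $L(T)$ and $L'(T)$, so we may assume that no weight is reversed. Then $g(Z)=0$ for $Z\subseteq D$ and $f(Z)=1$ for $Z\subseteq U$. Hence a non-empty set on which the common value of $f$ and $g$ is $1$ meets $U$, and one on which it is $0$ meets $D$.

Delete the elements of $T$ one at a time. When the current set has value $1$ delete an element of $U$, and when it has value $0$ delete an element of $D$. A step of the first kind increases neither form. A step of the second kind starts with both forms negative and adds at most $t$ to each. So both forms stay at most $t-1$. Let $m=|T\cap U|$, let $T_1\supsetneq\cdots\supsetneq T_m$ be the sets from which an element of $U$ is deleted, and let $T_{m+1}=\emptyset$. Then $L(T_j),L'(T_j)\in[0,t-1]$ for $j\le m$.

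Consider the $2t$ functions
$$\phi_s(Z)=[w(Z)\le s],\qquad \psi_s(Z)=[w'(Z)\le s],\qquad s\in[0,t-1].$$
Let $N_j$ be the number of distinct functions obtained by restricting them to the subsets of $T_j$. Fix $j\le m$ and take $s=L(T_j)$ and $s'=L'(T_j)$. For $Z\subseteq T_j$ we have $\phi_s(Z)=f(T_j\setminus Z)$ and $\psi_{s'}(Z)=g(T_j\setminus Z)$. These two functions differ at $Z=T_j$. They agree on all proper subsets of $T_j$, which include the subsets of $T_{j+1}$. Therefore $2t\ge N_1>N_2>\cdots>N_{m+1}\ge1$, and $m\le 2t-1$.

Item 2 is item 1 for the dual pair. If $|T\cap U|\ge2t$ then by 1 one of the forms is positive at $T$, so the common value is $1$. The second claim of 3 follows in the same way from 2, and the third follows by taking $T=F$.
\end{proof}

The second main lemma will be applied when many variables have the same pair of weights $(a,b)$.

\begin{lemma}\label{main2} Let $a,b\ge1$ be integers and let $\ell,\ell'$ be forms. Suppose that
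$$\Delta(z)=\lfloor \ell(z)/a\rfloor-\lfloor \ell'(z)/b\rfloor$$
is not identically zero on the cube. There is a set $S$ of at most $a+b-1$ variables such that every assignment to the variables outside $S$ extends to some $z$ with $\Delta(z)\ne0$.
\end{lemma}
\begin{proof} Let $H$ be the real vector space of functions on $\mathbb Z^2$ of the shape
$$h(s,s')=c\,(s/a-s'/b)+P(s)+Q(s'),$$
where $P$ has period $a$ and $Q$ has period $b$. The constants are counted in both $P$ and $Q$, so $\dim H\le a+b$. Let $v_i\in\mathbb Z^2$ be the pair of weights of the $i$th variable in $\ell$ and $\ell'$. The translation $(\tau_ih)(y)=h(y+v_i)$ is an invertible linear map of $H$. The function
$$h_0(s,s')=\lfloor (s+\ell(\emptyset))/a\rfloor-\lfloor (s'+\ell'(\emptyset))/b\rfloor$$
lies in $H$, and $\Delta(T)=h_0(v(T))$.

Define $H_S=\{h\in H: h(v(T))=0\mbox{ for all }T\subseteq S\}$. Then $\dim H_\emptyset\le a+b-1$, and $H_{S\cup\{i\}}=H_S\cap\tau_i^{-1}H_S$ for $i\notin S$. Start with $S=\emptyset$ and add a variable as long as this lowers the dimension. At the end $|S|\le a+b-1$ and $\tau_iH_S\subseteq H_S$ for all $i\notin S$. Since $\tau_i$ is invertible, $\tau_iH_S=H_S$.

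For $R$ disjoint from $S$ let $\tau_R=\prod_{i\in R}\tau_i$. The assignment $R$ has no extension with $\Delta\neq0$ exactly when $\tau_Rh_0\in H_S$, that is, exactly when $h_0\in H_S$. This condition does not depend on $R$. It fails for some $R$, so it fails for all $R$.
\end{proof}

\subsection{Properties of Boolean Halfspaces}
The next lemma reduces an arbitrary pair of halfspaces to isolated pairs.

\begin{lemma}\label{cells} If $f\not\equiv g$ then $\{0,1\}^n$ can be partitioned into $2^n\dist(f,g)$ subcubes, each of which contains exactly one point where $f\ne g$.
\end{lemma}
\begin{proof} Start with the whole cube. As long as some subcube contains two such points, split it along a variable on which they differ.
\end{proof}

We call these subcubes {\it cells}. On a cell, $f$ and $g$ become an isolated pair after we negate some variables and, if necessary, exchange their names. This does not affect which points are critical.

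We also need to know that critical points are common. The estimate of the largest influence in the following proof is known, and Keller and Klein~\cite{KK19} give a sharper one.

\begin{lemma}\label{near} Let $f,g\in\HS_{[-t,t]}$ with $f$ non-constant, and let $q=p(f)/\sqrt n$. A uniform assignment is near for $L$ with probability at least $q$, and is critical with probability at least $q-2\,\dist(f,g)$.
\end{lemma}
\begin{proof} By negating variables assume that all $w_i\ge0$. Let $I_i$ be the probability that flipping $x_i$ changes $f$, and let $Z=\sum_iw_i(2x_i-1)$. Then
$$\E[Zf]=\frac12\sum_iw_iI_i\le\frac12\sqrt n\,\|w\|_2\max_iI_i.$$
Suppose $\Pr[f=1]=p(f)$. The points with $f=1$ are the $p(f)2^n$ points with the largest $Z$. The average of $Z$ over them is at least its average over the top $2^{n-1}$ points, which by symmetry is $\E|Z|$. So $\E[Zf]\ge p(f)\E|Z|$. If $\Pr[f=0]=p(f)$, the same bound follows from $\E[Zf]=\E[(-Z)(1-f)]$. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\|w\|_2/\sqrt3$. Hence $I_i\ge q$ for some $i$.

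Every $x$ at which flipping $x_i$ changes $f$ is near for $L$. It is also near for $L'$, unless $f\neq g$ at $x$ or at the flipped point.
\end{proof}

\subsection{Symmetric Variables}
A variable is {\it relevant} if $f$ depends on it. Let $f^+$ be the function obtained from $f$ by dropping the irrelevant variables and negating those of negative weight. Two variables are {\it symmetric} if exchanging them leaves $f^+$ unchanged. This is an equivalence relation. The {\it profile} of $f$ records the relevant variables, the signs of their weights, the symmetric pairs, and for every other pair of relevant variables which of $|w_i|$ and $|w_j|$ is larger.

Let $\Sigma$ be the set of the following $n^2$ involutions of the cube, where $i\neq j$:
$$x_i\mapsto1-x_i,\qquad (x_i,x_j)\mapsto(x_j,x_i),\qquad (x_i,x_j)\mapsto(1-x_j,1-x_i).$$
If $f\in\HS_{[-t,t]}$ and $\sigma\in\Sigma$ then $f\circ\sigma\in\HS_{[-t,t]}$. A {\it witness} for $\sigma$ is a point $x$ with $f(x)\ne f(\sigma x)$. A witness and its value reveal the sign of $w_i$, of $w_i-w_j$ or of $w_i+w_j$, respectively, in every form for $f$. So the profile does not depend on the form, and it can be read from one witness for each $\sigma$ that has one.

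In \cite{AAB14} the profile is used to reduce the number of candidates to $n^{t+1}$. We need a shorter list.

\begin{lemma}\label{list} Given the profile of $f\in\HS_{[-t,t]}$ and a number $0<p\le p(f)$, one can produce in time $\kappa(p)^{O(t)}\poly(n)$ a list of functions of $\HS_{[-t,t]}$ that contains $f$.
\end{lemma}
\begin{proof} We may assume $f=f^+$. Among the forms for $f$ with weights in $[1,t]$ choose $L$ with the least $\sum_iw_i^2$. Suppose $x_i$ and $x_j$ are symmetric and $w_i\ge w_j+2$. As in \cite[Lemma~7]{AAB14}, replace these weights by $w_i-1$ and $w_j+1$. The new value at $x$ lies between the old values at $x$ and at $x$ with the two bits exchanged. So the function is unchanged, which contradicts the choice of $L$.

Hence the weights in the $j$th class of symmetric variables lie in $\{a_j,a_j+1\}$, where $a_j$ is the least of them. Variables of different classes have different weights, in a known order, so there are at most $t$ classes. Let $k_j\ge0$ be the number of variables in class $j$ that have the less frequent of the two weights. Permuting a class does not change $f$. Therefore $f$ is determined by the set of the $a_j$ (at most $2^t$ choices), by which weight is less frequent in each class (at most $2^t$ choices), by the threshold (at most $nt$ choices), and by the numbers $k_j$.

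Let $k=\sum_jk_j$. There are $k$ disjoint pairs of symmetric variables whose weights differ by one. If only the heavier variable of a pair is $1$, then exchanging the pair lowers $L$ by one and preserves $f$. So when $L(x)\in[0,t-1]$, fewer than $t$ pairs are in this state. Likewise, when $L(x)\in[-t,-1]$, fewer than $t$ pairs are in the opposite state. If $k\ge8t$ then Lemma~\ref{near} and Hoeffding's inequality give
$$p/\sqrt n\le 2\Pr[{\rm Bin}(k,1/4)<t]\le2e^{-k/32}.$$
Thus $k\le k_0:=8t+\lceil32\ln(2\sqrt n/p)\rceil$. The number of choices for the $k_j$ is at most
$$\binom{k_0+t}{t}\le\left(\frac{e(k_0+t)}{t}\right)^t\le O(\kappa(p))^t\left(1+\frac{\log n}{t}\right)^t\le\kappa(p)^{O(t)}n^2.\qedhere$$
\end{proof}

\section{Boolean Halfspaces and Distance}
We begin with the bound for arbitrary balance.

\begin{theorem}\label{general} Let $f,g\in\HS_{[-t,t]}$ be different functions with $f$ non-constant, and let $q=p(f)/\sqrt n$. Then
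$$\dist(f,g)\ge\frac q2\left(16+\frac{4\log(1/q)}{t}\right)^{-4t}.$$
Consequently, for every $0<p\le p(f)$,
$$\dist(f,g)\ge\rho\cdot p(f),\qquad\mbox{where }\ \rho=\frac{(8\kappa(p))^{-4t}}{2n^2}.$$
\end{theorem}
\begin{proof} Let $\epsilon=\dist(f,g)$ and $K=\lceil\max(16t,8\ln(2/q))\rceil$. By Lemma~\ref{main1}, every critical point of a cell is within $4t-2$ flips of the point of disagreement in that cell. In a cell of dimension $k\ge K$ the fraction of critical points is therefore at most $\Pr[{\rm Bin}(k,1/2)\le k/4]\le e^{-k/8}\le q/2$. In a cell of smaller dimension their number is at most
$$\sum_{i\le4t-2}\binom Ki\le\sum_{i\le4t}\binom Ki-2\le\left(\frac{eK}{4t}\right)^{4t}-2.$$
There are $\epsilon2^n$ cells, so Lemma~\ref{near} gives
$$q-2\epsilon\le\frac q2+\epsilon\left(\left(\frac{eK}{4t}\right)^{4t}-2\right).$$
Since $K\le16t+8\ln(2/q)$, we have $eK/(4t)\le16+4\log(1/q)/t$. This proves the first bound. The second follows from
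$$16+\frac{4\log(1/q)}t\le8\kappa(p)\left(1+\frac{\log n}{8t}\right)\quad\mbox{and}\quad\left(1+\frac{\log n}{8t}\right)^{4t}\le n.\qedhere$$
\end{proof}

We now find the exact exponential rate for balanced functions. In the rest of this section $t\ge2$, all hidden constants are absolute, and $C$ is a sufficiently large constant. The first lemma handles many variables.

\begin{lemma}\label{many} Let $f,g\in\HS_{[-t,t]}$ be different functions with $p(f),p(g)\ge1/8$. If $(w_i,w_i')\ne(0,0)$ for all $i$ and $n\ge Ct^6$, then $\dist(f,g)\ge4^{-t}t^{-O(1)}/\sqrt n$.
\end{lemma}
\begin{proof} Some pair of weights $(a,b)$ is shared by $N\ge n/(9t^2)$ variables. By exchanging $f$ with $g$ and negating these variables if necessary, assume $a>0$. Let $m$ be the number of ones among them, and let $z$ be the assignment to the other variables. Then $L=am+\ell(z)$ and $L'=bm+\ell'(z)$. We have $L\ge0$ if and only if $m\ge m(z):=-\lfloor\ell(z)/a\rfloor$.

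Call $z$ {\it good} if the inequalities $L\ge0$ and $L'\ge0$ have different truth values at $m=m(z)$ or at $m=m(z)-1$. Here $m$ is not yet required to lie in $[0,N]$. If $b\le0$ then every $z$ is good. If $b>0$ then $z$ is good exactly when $\Delta(z)\ne0$, with $\Delta$ as in Lemma~\ref{main2}, and $\Delta\not\equiv0$ because $f\not\equiv g$. In both cases there is a set $S$ of at most $2t-1$ variables such that every $z$ agrees outside $S$ with a good $z^*$. The map $z\mapsto z^*$ is at most $4^t$-to-one, and $|m(z^*)-m(z)|\le t(2t-1)$.

Let $\beta(m)=2^{-N}\binom Nm$. By Stirling's formula there are constants $c_1\ge1$ and $c_2>0$ such that for all $m\in[0,N]$,
$$\frac{c_2}{\sqrt N}\,e^{-4(m-N/2)^2/N}\le\beta(m)\le\frac{c_1}{\sqrt N}\,e^{-(m-N/2)^2/N}.$$
Define $\lambda>0$ by $e^{-\lambda^2}=1/(96c_1t^2)$. Call $z$ {\it central} if $|m(z)-N/2|\le\lambda\sqrt N+t$, and let $\gamma$ be the probability that $z$ is central. At a point that is near for $L$ we have $m-m(z)=\lfloor L/a\rfloor\in[-t,t-1]$. So by Lemma~\ref{near},
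$$\frac1{24t\sqrt N}\le\frac1{8\sqrt n}\le\frac{2tc_1}{\sqrt N}\left(\gamma+e^{-\lambda^2}\right),$$
and $\gamma\ge1/(96c_1t^2)$.

Let $z$ be central. At $z^*$ the two inequalities disagree for some $m$ with
$$|m-N/2|\le\lambda\sqrt N+t+2t^2\le(\lambda+1)\sqrt N\le N/2,$$
where we used $N\ge Ct^4/9$. So $m\in[0,N]$ and $\beta(m)\ge t^{-O(1)}/\sqrt N$. The assignments $z^*$ obtained from central $z$ have total probability at least $\gamma4^{-t}$. Since $N\le n$, the lemma follows.
\end{proof}

When there are few variables we bound the dimension of the cells.

\begin{lemma}\label{few} Let $f,g\in\HS_{[-t,t]}$ be different functions with $p(f)\ge1/8$. If $n<Ct^6$ then $\dist(f,g)\ge2^{-4t-O(t^{3/4}\log^{1/4}t)}$.
\end{lemma}
\begin{proof} For bounded $t$ the trivial bound $2^{-n}$ suffices, so let $t$ be large. We have $q=p(f)/\sqrt n\ge t^{-O(1)}$, and we may assume $\dist(f,g)\le q/4$. By Lemma~\ref{near} the critical points have probability at least $q/2$. Call a cell {\it rich} if at least a $q/4$ fraction of its points are critical. The rich cells cover at least a $q/4$ fraction of the cube, and each contains a point of disagreement. It is therefore enough to show that a rich cell has dimension at most $4t+O(t^{3/4}\log^{1/4}t)$.

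Fix a rich cell and view $(f,g)$ as an isolated pair on its variables $F=U\cup D$. By item 3 of Lemma~\ref{main1} and duality we may assume $|D|\le2t-1$. Choose $\lambda=O(\sqrt{\log t})$ with $\lambda\ge1$ and $8e^{-2\lambda^2}<q/4$. For any $c\in\mathbb R^F$, Hoeffding's inequality shows that a uniform $T\subseteq F$ violates
\begin{equation}\label{typical}
|c(T)-c(F)/2|\le\lambda\|c\|_2
\end{equation}
with probability at most $2e^{-2\lambda^2}$. So some critical $T$ satisfies (\ref{typical}) for $c=w$, for $c=w'$, and for the indicator vector of $U$. Since $|T\cap U|<2t$, the last of these gives $|U|\le4t+O(\lambda\sqrt t)=O(t)$.

Let $r=\min(|D|,|U|-2t)$. If $r=|D|$ then $|F|\le4t+O(\lambda\sqrt t)+r$, and otherwise $|F|\le4t+r$. It remains to prove that $r=O(\lambda^{1/2}t^{3/4})$, and we may assume $r\ge8$. We do this by bounding the total weight in the cell from both sides.

For the upper bound let $M$ be either of the two forms, with weights $c$ on $F$. Put $W=\|c\|_1$, $P=c(U)$ and $Q=-c(D)$. Both $U$ and $D$ are non-empty, so $\emptyset$ is near for $M$ and $|M(\emptyset)|\le t$. By item 4 of Lemma~\ref{main1}, $W\le P+Q+2t$. By item 3, $M(U'\cup D)\ge0$ for every $U'\subseteq U$ of size $2t$. Averaging over $U'$ gives
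\begin{equation}\label{average}
Q\le t+\frac{2t}{|U|}P.
\end{equation}
Suppose $W\ge6t$. The last two bounds imply $P>0$ and $W\le2P+3t$, so $P\ge W/4$. From $M(T)\le t$, (\ref{typical}) and $\|c\|_2^2\le tW$ we get $P-Q\le4t+2\lambda\sqrt{tW}$. Together with (\ref{average}),
$$\frac r{|U|}\cdot\frac W4\le\left(1-\frac{2t}{|U|}\right)P\le P-Q+t\le5t+2\lambda\sqrt{tW}=O(\lambda\sqrt{tW}).$$
Hence $W=O(\lambda^2t^3/r^2)$. This also holds when $W<6t$, because $r<2t$.

For the lower bound let $k=\lfloor r/4\rfloor$, and call $i\in F$ {\it light} if $|w_i|,|w_i'|\le k$. On the light variables $f$ and $g$ form an isolated pair in $\HS_{[-k,k]}$. By item 3 of Lemma~\ref{main1}, one of $U$ and $D$ has fewer than $2k\le r/2$ light elements. Both sets have at least $r$ elements, so at least $r/2$ variables are not light. Therefore $\sum_{i\in F}(|w_i|+|w_i'|)\ge r^2/8$.

The two bounds give $r^4=O(\lambda^2t^3)$, as required.
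\end{proof}

\begin{theorem}\label{sharp} Let $t\ge2$ and let $f,g\in\HS_{[-t,t]}$ be different functions with $p(f)\ge1/4$. Then
$$\dist(f,g)\ge\min\left\{16^{-t}\,2^{-O(t^{3/4}\log^{1/4}t)},\ \frac{4^{-t}\,t^{-O(1)}}{\sqrt n}\right\}.$$
For every $n\ge4t$, the class $\HS_t$ contains two weighted majorities at distance $32\cdot16^{-t}$, and two different weighted majorities at distance $O(4^{-t}/\sqrt n)$.
\end{theorem}
\begin{proof} If $p(g)<1/8$ then $\dist(f,g)\ge1/8$. Otherwise delete the variables with $w_i=w_i'=0$ and apply Lemma~\ref{many} or Lemma~\ref{few}.

In both examples $X$ and $Y$ are sums of the signs $2x_i-1$ over two disjoint sets of variables. An integer combination of $X$ and $Y$ that is always odd defines, by its sign, a weighted majority.

For the first example let $X$ have $2t-3$ terms and let $Y$ have $2t-1$ terms. The numbers
$$A=tX+(t-1)Y,\qquad B=(t-1)X+(t-2)Y$$
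are odd. Take $f=[A>0]$ and $g=[B>0]$. Solving for $X$ and $Y$ gives
$$X=(t-1)B-(t-2)A,\qquad Y=(t-1)A-tB.$$
If $A\ge1$ and $B\le-1$ then $X\le-(2t-3)$ and $Y\ge2t-1$. Only one assignment to the $4t-4$ variables does this, and it has $A=1$ and $B=-1$. The opposite case gives the complementary assignment. So the distance is $2\cdot2^{-(4t-4)}$.

For the second example let $Y$ have $2t-1$ terms and let $X$ have an even number $N\ge n/2$ of terms. Take $f=[tX+Y>0]$ and $g=[(t-1)X+Y>0]$. They agree when $X=0$ and when $|X|\ge4$. When $X=\pm2$ they differ exactly if $Y=\mp(2t-1)$. So the distance is $2^{-(2t-1)}\Pr[|X|=2]=O(4^{-t}/\sqrt n)$.
\end{proof}

\section{Adaptive and Non-adaptive Algorithms}
Both algorithms find the profile of the target, build the list of Lemma~\ref{list}, and eliminate the wrong candidates. The adaptive one uses two known results.

The first is \cite[Lemma~13]{AAB14}. Given two functions of $\HS_{[-t,t]}$ by their weights, one can decide in time $\poly(n,t)$ whether they are equal, and if not, find a point where they differ.

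The second is the theorem of Morris and Sinclair~\cite{MS04}. Let $\Omega\neq\emptyset$ be the set of points of $\{0,1\}^n$ that satisfy a linear inequality. Consider the walk that stays in place with probability $1/2$, and otherwise flips a uniformly chosen bit if the result is in $\Omega$. From any start in $\Omega$, after $\poly(n)\log(2/\eta)$ steps the walk is within total variation distance $\eta$ of the uniform distribution on $\Omega$. (They state this for non-negative weights. Negating variables gives the general case.) For $\Omega=f^{-1}(b)$, a step costs one membership query.

\begin{theorem}\label{adaptive} There is a randomized algorithm that is given $t$, membership queries to $f\in\HS_{[-t,t]}$, and one point of each of $f^{-1}(0)$ and $f^{-1}(1)$, and that with probability at least $2/3$ learns $f$ properly in time $\kappa(p(f))^{O(t)}\poly(n)$.
\end{theorem}
\begin{proof} We first estimate the balance. The walk also samples from any non-empty restriction of $f^{-1}(b)$ to a subcube, once a point of that restriction is known. So we can use the standard reduction from counting to sampling~\cite{JVV86}. It fixes the variables one at a time to their more frequent value in a sample, which also supplies the next starting point, and it multiplies the observed frequencies. In time $\poly(n)$ and with probability $9/10$ this gives $|f^{-1}(0)|$ and $|f^{-1}(1)|$ within a factor $2$. We obtain $p$ with $p(f)/4\le p\le p(f)$, and so $\kappa(p)\le2\kappa(p(f))$. Let $\rho$ be as in Theorem~\ref{general}.

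For each $b\in\{0,1\}$, draw $O(\log(2n)/\rho)$ independent points of $f^{-1}(b)$ by the walk with $\eta=\rho/4$. For each such point $x$ and each $\sigma\in\Sigma$, query $f(\sigma x)$. Suppose $f\circ\sigma\not\equiv f$. By Theorem~\ref{general} the witnesses for $\sigma$ form at least a $\rho\,p(f)$ fraction of the cube. The map $\sigma$ matches the witnesses of value $0$ with those of value $1$. So the witnesses form at least a $\rho/2$ fraction of the smaller of the sets $f^{-1}(b)$, and each point drawn from that set is a witness with probability at least $\rho/4$. Hence with probability $9/10$ we find a witness for every $\sigma$ that has one, and we know the profile.

Now build the list of Lemma~\ref{list}. While it has two members, compare them. If they are equal, remove one. Otherwise query a point where they differ and remove the one that is wrong. The last member is $f$.
\end{proof}

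If $f\in\HS_t$ then the output has non-negative weights, and the two points are $0^n$ and $1^n$ unless $f$ is constant. For signed weights and non-constant $f$, the two points can be found with an expected $O(1/p(f))$ random queries.

The next algorithm sees only uniform random examples, so it is non-adaptive.

\begin{theorem}\label{passive} For $n,t\ge2$, the functions $f\in\HS_{[-t,t]}$ with $p(f)\ge1/4$ can be learned exactly and properly, with probability at least $2/3$, from
$$2^{o(t)}\,(16^t+4^t\sqrt n)\,n\log n$$
uniform random examples in time $2^{O(t)}\poly(n)$.
\end{theorem}
\begin{proof} Let $\delta$ be the lower bound of Theorem~\ref{sharp}. Draw $O(n\log(1/\delta)/\delta)$ examples, and find by linear programming a halfspace $h$, with unrestricted weights, that is consistent with them. Halfspaces have VC dimension $n+1$, so by~\cite{BEHW89} we have $\dist(f,h)\le\delta/10$ with probability $9/10$.

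Let $\chi_i=\E[(2x_i-1)f(x)]$. Replacing $f$ by $h$ changes this by at most $\delta/10$. So by evaluating $h$ at $O(\log n/\delta^2)$ random points we obtain, with probability $9/10$, all the $\chi_i$ within $\delta/5$. This uses no further examples.

If $\sigma$ negates $x_i$ then $|\chi_i|=\dist(f,f\circ\sigma)/2$. Thus $\chi_i=0$ when $x_i$ is irrelevant, and otherwise $\chi_i$ has the sign of $w_i$ and $|\chi_i|\ge\delta/2$. If $\sigma$ exchanges two variables $x_i,x_j$ of $f^+$ and $|w_i|\ge|w_j|$, then
$$|\chi_i|-|\chi_j|=2\,\E[(x_i-x_j)f^+(x)]=\dist(f^+,f^+\circ\sigma).$$
This is $0$ for a symmetric pair and at least $\delta$ for any other pair. So the estimates determine the profile.

Lemma~\ref{list} with $p=1/4$ now gives $2^{O(t)}\poly(n)$ candidates. Each of them is equal to $f$ or at distance at least $\delta$ from it. With probability $9/10$, another $O((t+\log n)/\delta)$ examples eliminate all the wrong ones.
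\end{proof}

Finally we give the matching lower bounds.

\begin{theorem}\label{lower} The following hold for randomized algorithms that succeed with probability at least $2/3$.
\begin{enumerate}
\item For $n\ge2t+1$, learning the weighted majorities in $\HS_t$ takes $\Omega(4^t/\sqrt t)$ membership queries.
\item For $n\ge2t+1$ and $2^{-n}\le p\le1/2$, learning the functions in $\HS_t$ of balance at least $p$ takes $\Omega(\kappa(p)^{t/3})$ membership queries.
\item For $t\ge2$ and $n\ge4t$, learning the weighted majorities in $\HS_{[-t,t]}$ takes $\Omega(16^t)$ non-adaptive membership queries.
\end{enumerate}
\end{theorem}
\begin{proof} Suppose the members of a family $G$ differ from a fixed function $f_0$ on non-empty, pairwise disjoint sets. Fix the coins of an algorithm that asks $Q$ queries. All but at most $Q$ members of $G$ give the same answers as $f_0$, so the algorithm is correct on at most $Q+1$ members. Hence $Q=\Omega(|G|)$.

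For 1, use $2t+1$ variables and let $f_0$ be their ordinary majority. For each set $S$ of $t$ variables, give weight $t$ to $S$ and weight $t-1$ to the rest, and take the threshold $t^2$. The total weight is $2t^2-1$, so this is a weighted majority. It differs from $f_0$ exactly at $S$ and at the complement of $S$. Here $|G|=\binom{2t+1}t$.

For 2, let $m=\lfloor\log(1/p)\rfloor$. If $m<2t$ then $\kappa(p)\le4$ and 1 applies. Otherwise use $m$ variables and let $f_0=[x_1+\cdots+x_m\ge t]$. For each set $S$ of $t$ variables, give weight $t-1$ to $S$ and weight $t$ to the rest, and take the threshold $t(t-1)+1$. This function differs from $f_0$ exactly at $S$. It is not constant, so its balance is at least $2^{-m}\ge p$. Since $m/t\ge2$ we have $\kappa(p)\le3+m/t\le(m/t)^3$, and so $|G|=\binom mt\ge(m/t)^t\ge\kappa(p)^{t/3}$. For $m=n$ this is the bound of order $n^t$ due to~\cite{AAB99}.

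For 3, let $f,g$ be the pair at distance $32\cdot16^{-t}$ in Theorem~\ref{sharp}. Choose a uniform $c\in\{0,1\}^n$, and let the target be $f(x\oplus c)$ or $g(x\oplus c)$ with equal probability. Both are weighted majorities in $\HS_{[-t,t]}$. A fixed set of $Q$ queries separates them with probability at most $32Q\cdot16^{-t}$. The algorithm therefore succeeds with probability at most $1/2+16Q\cdot16^{-t}$, and $Q\ge16^t/96$.
\end{proof}

Up to a factor $2^{o(t)}\poly(n)$, the non-adaptive query complexity of weighted majorities in $\HS_{[-t,t]}$ is thus $16^t$. For adaptive algorithms our bounds place the base between $4$ and $16$, and we do not determine it.

\end{document}
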